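\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Necessity of momentum and minimal lifting for frugal splitting with warped resolvents}}
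\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study sums of $n$ maximally monotone operators, $r\ge1$ of which are accessed through warped resolvents. The kernels range over all Lipschitz perturbations, of a prescribed size, of multiples of the identity. We consider frugal schemes, that is, iterations with fixed scalar coefficients that call each resolvent and each kernel once. We prove that a frugal scheme which converges for all such data in every Hilbert space must use a momentum correction, however small the perturbations are. Each kernel has to be evaluated exactly at an output of its own resolvent, and its perturbation can act only through differences of consecutive values. For a single operator, we characterize the frugal schemes that converge for all sufficiently small perturbations. We then show that the least number of stored vectors is $n-1+r$ if $r<n$, and $2n$ if $r=n$. It is attained by a nonlinear Davis--Yin algorithm with momentum. With suitable parameters, this algorithm converges weakly for any strongly monotone Lipschitz kernels. Under explicit bounds, it also handles a monotone Lipschitz term and a cocoercive term with no further memory.
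\end{abstract}

\noindent{\bf Keywords:} Monotone inclusion problem; Warped resolvent; Momentum; Frugal splitting; Minimal lifting.

\noindent{\bf AMS Subject Classification}: 47H05, 47J25, 65K15, 90C25

\section{Introduction}
Many models in convex optimization, imaging and game theory lead to an inclusion for a sum of monotone operators. Splitting algorithms solve it by treating the summands separately. Their cost consists of the operator evaluations made in one iteration and of the vectors carried to the next. We examine this cost for the following problem.

\medskip
\noindent{\bf Problem.} On a real Hilbert space $\HH$, we are given maximally monotone operators $A_1,\dots,A_n$, a monotone $\mu$-Lipschitz operator $B$, and a $\beta^{-1}$-cocoercive operator $C$. Assuming that one exists, find $x\in\HH$ with
\begin{equation}\label{problem}
0\in A_1x+\dots+A_nx+Bx+Cx .
\end{equation}

Let first $n=1$ and $A=A_1$. Tseng's method \cite{Tseng} and its three-operator version by Brice\~no-Arias and Davis \cite{FBHF} evaluate $B$ twice per iteration. Malitsky and Tam \cite{FRB} saved one evaluation by reflecting the values of $B$:
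\begin{equation}\label{SFRBS}
x^{k+1}=J_{\gamma A}(x^k-2\gamma Bx^k+\gamma Bx^{k-1}-\gamma Cx^k).
\end{equation}
Cevher and V\~u \cite{Cevher}, following Malitsky \cite{Malitsky}, reflected its argument instead:
\begin{equation}\label{SRFBS}
x^{k+1}=J_{\gamma A}(x^k-\gamma B(2x^k-x^{k-1})-\gamma Cx^k).
\end{equation}

The backward step becomes more flexible if $J_{\gamma A}$ is replaced by $(M+A)^{-1}$, where the possibly nonlinear kernel $M$ is chosen to make the inverse computable. This is the warped resolvent approach of B\`ui and Combettes \cite{Bui} and Giselsson \cite{Giselsson}, who obtained convergence by a corrective projection. Morin, Banert and Giselsson \cite{Morin} replaced the projection by a momentum term. For a fixed kernel such that $\gamma M-\Id$ is $L$-Lipschitz, their algorithm reads
\begin{equation}\label{MBG}
\begin{aligned}
x^{k+1}&=(M+A)^{-1}(Mx^k-Cx^k+\gamma^{-1}u^k),\\
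u^{k+1}&=(\gamma M-\Id)x^{k+1}-(\gamma M-\Id)x^k .
\end{aligned}
\end{equation}
It needs one new kernel value per iteration, and it converges if $2L+\gamma\beta/2<1$. Extensions are given in \cite{Roldan,QTP,Pesquet}. Qin, Gibali, Zhang and Tang \cite{Qin} combined \eqref{MBG} with \eqref{SFRBS}, with \eqref{SRFBS}, and with an outer reflected method. Their three algorithms treat $B$ in three different ways, yet each corrects the kernel by a difference of two kernel values. This suggests asking whether there is any alternative. For instance, can the kernel be evaluated at a reflected point, as $B$ is in \eqref{SRFBS}?

A framework for such questions is due to Ryu \cite{Ryu}. A splitting is frugal if it calls each operator once per iteration, and its lifting is the number of vectors it stores. Ryu characterized Douglas--Rachford splitting in these terms and found the minimal lifting for three resolvents. Malitsky and Tam \cite{MT} showed that it is $n-1$ for $n\ge2$ resolvents. Morin, Banert and Giselsson \cite{Frugal} extended this to splittings with forward steps, and \AA kerman et al.\ \cite{Akerman} characterized the averaged ones of minimal lifting; see \cite{Xue,Zheng} for recent constructions. The lower bounds in \cite{Ryu,MT,Frugal} come from requiring that fixed points encode solutions. For warped resolvents this requirement misses the cost of the kernels (Remark~\ref{rem:encoding}), and convergence itself has to be used.

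In this paper, $r\ge 1$ of the operators $A_i$ are accessed through warped resolvents, with kernels in the class used for \eqref{MBG}. We consider all frugal schemes with fixed scalar coefficients that converge for every such problem in every Hilbert space. Our contributions are the following.
\begin{itemize}
\item[(i)] Momentum is necessary (Theorem~\ref{thm:rigid}). Let $B=C=0$, and let $L>0$ be arbitrarily small. Each kernel must be evaluated exactly at an output of its own resolvent, possibly with a fixed delay. Its perturbation then enters the resolvent inclusions only through the momentum terms $u^k$, and it enters their sum only through $u^k-u^{k-1}$. In particular, evaluation at a reflected point fails.
\item[(ii)] For $n=r=1$ and $B=C=0$, we give necessary and sufficient conditions for a frugal scheme to converge for some $L>0$ (Theorem~\ref{thm:class}).
\item[(iii)] The minimal lifting is $n-1+r$ if $r<n$ and $2n$ if $r=n$ (Theorem~\ref{thm:lifting}). The lower bound holds for every $L>0$. The matching algorithm (Theorem~\ref{thm:conv}) requires only $L+\gamma_1\mu<1$ and $\gamma_1\beta<4$, where $\gamma_1$ is the scale of the first kernel.
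\end{itemize}
The lower bounds treat the kernels as black boxes. They do not concern adaptive coefficients, or schemes designed for one particular kernel.

We describe algorithms by transfer functions, as is done in \cite{Lessard}, and we obtain counterexamples by fitting operators to a prescribed orbit, as in \cite{Goujaud}. The main new ingredient is a superposition of slow spirals, each carrying a small fast oscillation. Along this orbit, any mismatch between the kernel queries and the resolvent outputs fails to be summable.

Section 2 collects notation and known lemmas. Section 3 defines the class of schemes and proves the results in the order above. Section 4 concludes.

\section{Preliminaries}
We follow the terminology of \cite{BC}. We write $\NN=\{0,1,\dots\}$ and $J_A=(\Id+A)^{-1}$, and $\rightharpoonup$ denotes weak convergence. The space $\CC^N$ is regarded as a real Hilbert space with $\langle a,x\rangle=\re x^*a$. The vector of ones is $\one$ and the standard basis vectors are $\bb_j$; their sizes are clear from the context. Scalar matrices act on tuples of vectors in the usual way.

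Sequences are extended by zero to negative indices, and $\nabla x^k=x^k-x^{k-1}$. For a rational function $g(\lambda)=\sum_{l\ge0}g_l\lambda^{-l}$ that is finite at infinity, we put $(g*x)^k=\sum_{l=0}^kg_lx^{k-l}$.

\begin{lemma}[\cite{Morin}]\label{lem:coco}
If $C$ is $\beta^{-1}$-cocoercive, then $\langle Cx-Cy,z-y\rangle\ge-\frac\beta4\|z-x\|^2$ for all $x,y,z$.
\end{lemma}

\begin{lemma}[\cite{BC}]\label{lem:ext}
Every monotone subset of $\HH\times\HH$ lies in the graph of a maximally monotone operator, and such a graph is sequentially weak--strong closed. Every Lipschitz map from a subset of $\HH$ to $\HH$ extends to $\HH$ with the same constant.
\end{lemma}

\begin{lemma}[\cite{BC}]\label{lem:opial}
Let $\emptyset\ne\Omega\subset\HH$. If $\|x^k-x\|$ converges for each $x\in\Omega$, and all weak sequential cluster points of $\{x^k\}$ lie in $\Omega$, then $\{x^k\}$ has a weak limit in $\Omega$.
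\end{lemma}

\begin{lemma}[{\cite[Chapter II]{Kato}}]\label{lem:kato}
Let $X(\lambda)\in\CC^{n\times n}$ be analytic near $1$. Suppose that $0$ is a simple eigenvalue of $X(1)$, with left and right eigenvector $\one$. Then the eigenvalue $\nu(\lambda)$ near $0$ and its spectral projection $P(\lambda)$ are analytic near $1$, with $P(1)=\one\one^\top/n$ and $\nu'(1)=\one^\top X'(1)\one/n$. Adding $(\lambda-1)^2Y(\lambda)$ to $X(\lambda)$, with $Y$ analytic, changes $\nu(\lambda)$ by $(\lambda-1)^2\one^\top Y(1)\one/n+O(|\lambda-1|^3)$.
\end{lemma}

\section{Main results and convergence analysis}
Fix integers $1\le r\le n$ and constants $\gamma_1,\dots,\gamma_r>0$, $L\in(0,1)$, $\mu\ge0$ and $\beta>0$. We call the data \emph{admissible} if they satisfy the following assumption.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[\rm(i)] $A_1,\dots,A_n:\HH\to2^\HH$ are maximally monotone.
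\item[\rm(ii)] $B:\HH\to\HH$ is monotone and $\mu$-Lipschitz, and $C:\HH\to\HH$ is $\beta^{-1}$-cocoercive.
\item[\rm(iii)] Problem \eqref{problem} has a solution.
\item[\rm(iv)] For $j\le r$, the kernel $M_j:\HH\to\HH$ is such that $\gamma_jM_j-\Id$ is $L$-Lipschitz.
\end{itemize}
\end{assumption}

For $i>r$ we use ordinary resolvents, so $M_i=\gamma_i^{-1}\Id$ with $\gamma_i>0$ chosen by the scheme. Each $(M_i+A_i)^{-1}$ is single-valued, everywhere defined and Lipschitz \cite[proof of Proposition 3.1]{Morin}. The metric $S$ of \cite{Morin,Qin} is taken to be $\Id$, which amounts to a change of inner product. We set
\[
E_i=M_i-\gamma_i^{-1}\Id,\qquad \delta=L/\max_{j\le r}\gamma_j .
\]
Thus $E_i=0$ for $i>r$, and any $\delta$-Lipschitz maps $E_1,\dots,E_r$ are allowed.

\begin{definition}\label{def:frugal}
A \emph{frugal scheme with lifting $d$} updates a state $z^k\in\HH^d$ as follows. It calls each of
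\[
(M_i+A_i)^{-1}\ \ (i\le n),\qquad M_j\ \ (j\le r),\qquad B,\qquad C
\]
once, in a fixed order. Each argument is a linear combination of the components of $z^k$ and the earlier answers of that iteration. Each component of $z^{k+1}$ is a linear combination of the components of $z^k$ and all the answers. The coefficients are real and depend neither on $k$ nor on the data. The answer of $(M_i+A_i)^{-1}$ is denoted by $x_i^k$.
\end{definition}

\begin{definition}\label{def:conv}
The scheme is \emph{convergent} if, for every $\HH$, all admissible data and every $z^0$, the sequence $\{z^k\}$ is bounded, $z^{k+1}-z^k\to0$, and $x_1^k$ converges weakly to a solution of \eqref{problem}.
\end{definition}

The condition $z^{k+1}-z^k\to0$ is not needed for Theorem~\ref{thm:rigid} or for the lower bounds in Theorem~\ref{thm:lifting}.

\subsection{Necessity of momentum}\label{sec:nec}
In this subsection $B=C=0$, and we delete the two calls that return zero. Let $y_j^k$ be the argument of $M_j$. We may regard $e_j^k=E_jy_j^k$ as the answer of this call. Let $v_i^k$ be the argument of $(M_i+A_i)^{-1}$ minus $\gamma_i^{-1}x_i^k$. The runs of the scheme are then exactly the solutions of linear equations
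\begin{equation}\label{lin}
z^{k+1}=Tz^k+U\binom{x^k}{e^k},\qquad \binom{v^k}{y^k}=Vz^k+D\binom{x^k}{e^k}
\end{equation}
that also satisfy
\begin{equation}\label{nonlin}
a_i^k:=v_i^k-E_ix_i^k\in A_ix_i^k\quad(i\le n),\qquad e_j^k=E_jy_j^k\quad(j\le r).
\end{equation}
The matrices $T,U,V,D$ are real. The rows and columns of $D$ are indexed by the calls, and an entry vanishes if the call of its column comes after the call of its row. The answers are Lipschitz functions of the state, so they are bounded whenever the state is.

We call the scheme \emph{reduced} if the ranges of the matrices $T^kU$ span $\RR^d$. Restricting the state to this span preserves convergence and all runs from $z^0=0$, and does not increase the lifting. It therefore suffices to study reduced schemes. Define
\[
G(\lambda)=D+V(\lambda I-T)^{-1}U=\begin{pmatrix}\Gamma&G_{ve}\\G_{yx}&G_{ye}\end{pmatrix},\qquad \Pi=\binom{I_r}{0}\in\RR^{n\times r}.
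\]
The $n\times n$ block $\Gamma$ describes the scheme when all $E_j$ vanish. If $\lambda\in\CC$ is not an eigenvalue of $T$ and $(x,e)\in\CC^{n+r}$, put $z=(\lambda I-T)^{-1}U(x,e)$ and $(v,y)=G(\lambda)(x,e)$. Then $\lambda^k(z,x,e,v,y)$ solves \eqref{lin} in $\HH=\CC$. We call it the \emph{mode} with parameter $\lambda$ and amplitude $(x,e)$.

In the next three lemmas the scheme is reduced and convergent. Their proofs use only spaces of real dimension at most four.

\begin{lemma}\label{lem:eq}
In a suitable basis $T=I_{n-1}\oplus T_0$, where $1$ is not an eigenvalue of $T_0$. With the corresponding blocks $U=\binom{U_1}{U_0}$ and $V=(V_1\ V_0)$, we have $\ker U_1=\RR\one\times\RR^r$ and
\begin{equation}\label{pole}
G(\lambda)=\frac1{\lambda-1}\begin{pmatrix}W&0\\0&0\end{pmatrix}+F(\lambda),\qquad F(\lambda)=D+V_0(\lambda I-T_0)^{-1}U_0,
\end{equation}
where $\ker W=\RR\one$ and $\ran W=\one^\perp$. Moreover, with $F_{vx}$ the upper left block of $F$,
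\begin{equation}\label{dc}
\one^\top F_{vx}(1)\one=0,\quad \one^\top G_{ve}(1)=\one^\top,\quad G_{yx}(1)\one=\one,\quad G_{ye}(1)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\HH=\RR$. We claim that $(x,e,v,y)$ belongs to a constant solution of \eqref{lin} if and only if
\begin{equation}\label{cons}
x_1=\dots=x_n=y_1=\dots=y_r,\qquad \sum_iv_i=\sum_je_j .
\end{equation}
For $|t_j|<\delta<s_i$, define the data by
\[
E_jp=e_j+t_j(p-y_j),\qquad (A_i+E_i)p=v_i+s_i(p-x_i).
\]
Each $A_i$ is affine and strictly increasing, so the problem has a unique solution. A constant solution of \eqref{lin} is a run for these data. Hence $x_1$ solves the problem:
\[
\sum_i\big(v_i+s_i(x_1-x_i)\big)=\sum_j\big(e_j+t_j(x_1-y_j)\big).
\]
Varying $s_i$ and $t_j$ gives \eqref{cons}. Conversely, assume \eqref{cons}, so that $x_1$ is the solution. The iteration is an affine map of $\RR^d$ with bounded orbits. Any cluster point of the Ces\`aro means of an orbit is a fixed point. At this fixed point all resolvent outputs and kernel arguments equal the solution, by the first part. The run therefore has the prescribed values $(x,e,v,y)$, which proves the claim.

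If all $A_i$ are the normal cone of $\{0\}$ and all $E_j=0$, then $z^{k+1}=Tz^k$. So $T$ is power bounded, and $T=I\oplus T_0$ with $I-T_0$ invertible. The constant solutions of \eqref{lin} are described by
\[
U_1(x,e)=0,\qquad (v,y)=V_1z_1+F(1)(x,e),\qquad z_1\text{ arbitrary}.
\]
The claim gives $\ker U_1=\RR\one\times\RR^r$ and $\ran V_1=\one^\perp\times\{0\}$. Since the scheme is reduced, $U_1$ is onto. Hence the identity block has size $n-1$ and $V_1$ is injective. This yields \eqref{pole}. Taking $z_1=0$ in the description above and using \eqref{cons} yields \eqref{dc}.
\end{proof}

\begin{lemma}\label{lem:slow}
There are $\kappa>0$ and functions $\alpha(\lambda)\in\CC$, $\xi(\lambda)\in\CC^n$, analytic near $1$ and real for real $\lambda$, such that $\Gamma\xi=\alpha\xi$, $\xi(1)=\one$, and
\begin{equation}\label{slow}
\alpha(\lambda)=-\kappa(\lambda-1)+O(|\lambda-1|^2),\qquad \Gamma(\lambda)^{-1}=-\frac{\one\one^\top}{n\kappa(\lambda-1)}+O(1).
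\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kato} to $(\lambda-1)\Gamma=W+(\lambda-1)F_{vx}$. Put $\alpha=\nu/(\lambda-1)$ and $\xi=P\one$. By \eqref{dc}, $\alpha(1)=0$. Unless $\alpha'(1)$ is a negative real number, the leading Taylor term of $\alpha$ shows that there are $\lambda$ arbitrarily close to $1$ with $\re\lambda>1$ and $\re\alpha(\lambda)\ge0$; this is also clear if $\alpha\equiv0$. The mode with amplitude $(\xi(\lambda),0)$ would then be an unbounded run for $A_i=\alpha(\lambda)\Id$ and $E_j=0$. Hence $\kappa:=-\alpha'(1)>0$. The other eigenvalues of $(\lambda-1)\Gamma$ stay away from zero, so $\Gamma^{-1}=P/\alpha+O(|\lambda-1|)$.
\end{proof}

\begin{lemma}\label{lem:linear}
We have $G_{ve}(1)=\Pi$, $G_{yx}(1)=\Pi^\top$, $G_{ye}'(1)=0$, and
\begin{equation}\label{mass}
c_j:=\one^\top G_{ve}'(1)\bb_j+\bb_j^\top G_{yx}'(1)\one=0\qquad(j\le r).
\end{equation}
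\end{lemma}

\begin{proof}
Let $\HH=\CC^2$. Let the $E_j$ be complex matrices of norm at most $\delta$, and let $E=\diag(E_1,\dots,E_r)$. Take $\lambda$ near $1$ with $|\lambda|>1$, and consider a mode with this parameter in each coordinate. Since $G_{ye}(1)=0$, the relation $e=Ey$ determines $e$ from $x$. It gives $a=Zx$, where
\[
Z=\Gamma+\Theta,\qquad \Theta=G_{ve}E(I-G_{ye}E)^{-1}G_{yx}-\Pi E\Pi^\top .
\]
There is no $x\ne0$ such that
\begin{equation}\label{bad}
\langle (Zx)_i,x_i\rangle\ge0\qquad\text{for all }i\le n .
\end{equation}
Otherwise the sets $\{(tx_i,ta_i):t\in\CC\}$ would be monotone. Their maximal extensions would define a problem with solution $0$ and an unbounded run. Below we write $x=(p,q)$, where $p,q\in\CC^n$ collect the first and the second coordinates.

\emph{Step 1.} Let $E_j(s,t)=(0,\delta s)$ for one index $j$, and let the other $E_l$ vanish. Then
\[
Z(p,q)=(\Gamma p,\ \Gamma q+\delta\Theta_jp),\qquad \Theta_j=G_{ve}\bb_j\bb_j^\top G_{yx}-\bb_j\bb_j^\top .
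\]
Suppose that $\Theta_j(1)\one\ne0$. Fix $\varrho>\|W\|$ and an index $i$ at which $\bar q=(\varrho I+\ii W)^{-1}\Theta_j(1)\one$ is nonzero. For $\lambda=\exp(\ii\omega+\omega^2)$, put
\[
p=\Gamma^{-1}\bb_i,\qquad q=\delta(\varrho I-\omega\Gamma)^{-1}\Theta_j\,\omega p .
\]
Then $Z(p,q)=(\bb_i,\varrho q/\omega)$. As $\omega\downarrow0$, \eqref{pole} and \eqref{slow} give
\[
\omega\Gamma\to-\ii W,\qquad \omega p\to\frac{\ii\one}{n\kappa},\qquad q\to\frac{\ii\delta\bar q}{n\kappa},\qquad \re p_i=O(1).
\]
The inner product in \eqref{bad} equals $\re p_i+\varrho|q_i|^2/\omega\to+\infty$ at the index $i$. At any other index $l$ it equals $\varrho|q_l|^2/\omega\ge0$. This is a contradiction. Hence $\Theta_j(1)\one=0$, which by \eqref{dc} means $G_{ve}(1)\bb_j=\bb_j$.

\emph{Step 2.} Keep the same kernels. After exchanging $p$ and $q$, the transpose $Z^\top$ has the form used in Step 1, with $\Gamma^\top$ and $\Theta_j^\top$. If $\Theta_j(1)^\top\one\ne0$, the same computation gives $x$ such that $x_i\ne0$ and $\langle a_i,x_i\rangle\ge0$ for all $i$, where now $a=Z^\top x$. The matrices
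\[
N_i=\frac{a_ix_i^*-x_ia_i^*}{\|x_i\|^2}+\frac{a_i^*x_i}{\|x_i\|^4}\,x_ix_i^*
\]
are monotone and satisfy $N_ix_i=a_i$. So $\diag(N_i)-Z^\top$ is singular, and so is $\diag(N_i^\top)-Z$. As the $N_i^\top$ are monotone, a null vector of the latter matrix satisfies \eqref{bad}. Hence $\one^\top\Theta_j(1)=0$, that is, $\bb_j^\top G_{yx}(1)=\bb_j^\top$.

\emph{Step 3.} Now let the $E_j$ be arbitrary. Steps 1 and 2 give $\Theta(1)=0$, and \eqref{dc} gives
\[
\one^\top\Theta'(1)\one=\sum_jc_jE_j+\sum_{j,l}G_{ye}'(1)_{jl}E_jE_l\in\CC^{2\times2}.
\]
Let $\chi$ be the $(1,1)$ entry of this matrix. Consider the block of $Z$ that maps $p$ to the first coordinates. By Lemma~\ref{lem:kato}, it has an eigenvalue $(-\kappa+\chi/n)(\lambda-1)+O(|\lambda-1|^2)$. If $\chi$ were not real, this eigenvalue would have positive real part for some $\lambda$ near $1$ with $\re\lambda>1$. With its eigenvector $p$, the vector $x=(p,0)$ would satisfy \eqref{bad}. Thus $\chi$ is a complex polynomial in the entries of the $E_j$ that is real near the origin and zero at the origin. It vanishes identically. The coefficients of $(E_j)_{11}$ and of $(E_j)_{12}(E_l)_{21}$ are $c_j$ and $G_{ye}'(1)_{jl}$, respectively.
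\end{proof}

We now turn to nonlinear kernels. The next lemma assumes only the conclusions of Lemmas~\ref{lem:eq} and~\ref{lem:slow}.

\begin{lemma}\label{lem:spiral}
Fix $j\le r$, and let $G_j$ be the row of $G$ that belongs to $y_j$. Suppose that $\lambda^mG_j(\lambda)\not\equiv(\bb_j^\top,0)$ for every integer $m$. Then there are $K,c>0$ with the following property. For every small $\omega>0$, there are a solution of \eqref{lin} in $\CC^2$, bounded uniformly in $k$ and $\omega$, and $\frac\delta2$-Lipschitz maps $E_1,\dots,E_r$ vanishing at $0$, such that
\begin{itemize}
\item[\rm(a)] $e_i^k=E_iy_i^k$ for all $k$ and all $i\le r$;
\item[\rm(b)] for each $i\le n$, the set $\{(x_i^k,v_i^k-E_ix_i^k):k\in\NN\}\cup\{(0,0)\}$ is monotone;
\item[\rm(c)] $\|x_j^k-y_j^l\|\ge c\,\omega^2\exp(-K\omega^2k)$ for all $k,l\in\NN$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\lambda=\exp(\ii\omega-K\omega^2)$. By \eqref{slow}, we can fix $K\ge1$ so large that $\re\alpha(\lambda)\ge\omega^2$ for all small $\omega$. For small $\omega$ we also have
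\begin{equation}\label{spacing}
|\lambda^m-1|\ge\omega/2\qquad(m\ge1).
\end{equation}
Indeed, if $m\omega\le\pi$, the argument of $\lambda^m$ lies in $[\omega,\pi]$, so $|\lambda^m-1|\ge\sin\omega$. Otherwise $|\lambda^m|\le\exp(-\pi\omega)\le1-\omega$.

Let $\psi=G_{yx}\xi$. The entries of $\xi$ and $\psi$ are analytic, real on the real axis, and equal to $1$ at $1$. Hence $\log|\xi_j(\lambda)|$ and $\log|\psi_j(\lambda)|$ are $O(\omega^2)$, whereas $\log|\lambda^m|=-Km\omega^2$. Comparing moduli, we find $m_0$, independent of $\omega$, such that
\begin{equation}\label{far}
|\xi_j(\lambda)-\lambda^m\psi_j(\lambda)|\ge\omega^2\qquad(m\in\mathbb Z,\ |m|>m_0).
\end{equation}
None of the finitely many rational rows $(\bb_j^\top,0)-\zeta^mG_j(\zeta)$, $|m|\le m_0$, vanishes identically. So there are $\zeta$ on the unit circle, not an eigenvalue of $T$, and $(x',e')\in\CC^{n+r}$ with
\begin{equation}\label{near}
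x_j'-\zeta^mG_j(\zeta)(x',e')\ne0\qquad(|m|\le m_0).
\end{equation}

Let $\nu=|\lambda|\zeta$ and $\epsilon\in(0,1)$. In the first coordinate of $\CC^2$, take the mode with parameter $\lambda$ and amplitude $(\xi(\lambda),0)$. In the second, take the mode with parameter $\nu$ and amplitude $\epsilon\omega^2(x',e')$. This solution is uniformly bounded, because $\Gamma\xi=\alpha\xi$, $U_1(\xi(\lambda),0)=O(|\lambda-1|)$, and $\nu\to\zeta$ as $\omega\to0$.

By \eqref{spacing}, the open discs with centres $\lambda^k$ and radii $\omega|\lambda|^k/4$ are disjoint. Therefore
\[
\varphi(s)=\sum_{k\ge0}\zeta^k\max\Big\{0,\ |\lambda|^k-\frac4\omega|s-\lambda^k|\Big\}\qquad(s\in\CC)
\]
is $(4/\omega)$-Lipschitz and satisfies $\varphi(\lambda^k)=\nu^k$ and $|\varphi(s)|\le2|s|$. For $i\le r$, define
\[
E_i(s,t)=\big(0,\ \epsilon\omega^2e_i'\,\varphi(s/\psi_i(\lambda))\big).
\]
Its Lipschitz constant is $O(\omega)$. The first coordinate of $y_i^k$ is $\psi_i(\lambda)\lambda^k$, so (a) holds.

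The first coordinates of $x_i^k$ and $a_i^k=v_i^k-E_ix_i^k$ are $\xi_i\lambda^k$ and $\alpha\xi_i\lambda^k$. Their second coordinates have modulus at most $K_1\epsilon\omega^2|\lambda|^k$, with $K_1$ independent of $\epsilon,\omega,k$. For $k<l$ and small $\omega$, \eqref{spacing} gives
\[
\langle a_i^k-a_i^l,x_i^k-x_i^l\rangle\ge\big(\tfrac18-4K_1^2\epsilon^2\big)\omega^4|\lambda|^{2k}.
\]
Fix $\epsilon$ so that the bracket is nonnegative. Letting $l\to\infty$ covers the pair $(0,0)$, which proves (b). Finally, put $m=l-k$. If $|m|>m_0$, then (c) follows from \eqref{far} in the first coordinate. If $|m|\le m_0$, it follows from \eqref{near} and $\nu\to\zeta$ in the second.
\end{proof}

\begin{theorem}\label{thm:rigid}
Suppose that a reduced frugal scheme is convergent for $B=C=0$ and some $L\in(0,1)$. Then there are $\tau_1,\dots,\tau_r\in\NN$ such that, with $\Lambda(\lambda)=\diag(\lambda^{-\tau_j})$, the following hold.
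\begin{itemize}
\item[\rm(i)] $G_{yx}=\Lambda\Pi^\top$ and $G_{ye}=0$. In every run, $y_j^k=x_j^{k-\tau_j}$ for all $k\ge\tau_j$.
\item[\rm(ii)] $\Pi-G_{ve}\Lambda=(1-\lambda^{-1})\Phi$ for a real rational matrix $\Phi$ that is finite at $1$ and at infinity.
\item[\rm(iii)] $\one^\top\Phi(1)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that some $j$ satisfies the hypothesis of Lemma~\ref{lem:spiral}. For each integer $q\ge q_0$, with $q_0$ large, apply the lemma with $\omega=2^{-q}$. Multiply the solution by $1/q$, and replace $E_i$ by $q^{-1}E_i(q\,\cdot)$. Since $\sum q^{-2}<\infty$, the direct sum of these solutions solves \eqref{lin} in $\mathcal K=\bigoplus_{q\ge q_0}\CC^2$. Let the maps $E_i$ act componentwise on $\mathcal K$. They are $\frac\delta2$-Lipschitz, and (a) and (b) remain true. Let $A_i$ be a maximally monotone extension of the set in (b). Our solution is then a run in $\mathcal K$. Define
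\[
\phi(p)=\tfrac\delta2\dist\big(p,\{y_j^l:l\in\NN\}\big)\quad(p\in\mathcal K),\qquad f^k=\phi(x_j^k).
\]
The sequence $f^k\ge0$ is bounded. If $4^{q-1}<k\le4^q$, then (c), applied in the component $q$, gives $f^k\ge\frac{\delta c}{2q}4^{-q}\exp(-K)$. Since $\sum1/q=\infty$,
\begin{equation}\label{div}
\sum_kf^k=\infty .
\end{equation}

On $\HH=\mathcal K\times\RR$, define
\[
\widetilde A_i(p,t)=A_ip\times\{0\},\qquad \widetilde E_j(p,t)=(E_jp,\phi(p)),\qquad \widetilde E_i(p,t)=(E_ip,0)\quad(i\ne j).
\]
These data are admissible, and $0$ is a solution. Start from the initial state constructed above in $\mathcal K$, and from zero in the last coordinate. The $\mathcal K$-component of the run is the run constructed above. We have $\phi(y_j^k)=0$ for all $k$. So the last coordinate of the run is a real solution $(\bar z,\bar x,\bar e,\bar v,\bar y)$ of \eqref{lin} with
\[
\bar z^0=0,\qquad \bar e^k=0,\qquad \bar v^k=f^k\bb_j .
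\]
It is bounded, because the scheme is convergent. Multiply \eqref{lin} by $\lambda^{-k}$, with $\lambda>1$ close to $1$, and sum over $k$. We obtain
\[
(\lambda-1)\sum_k\lambda^{-k}\bar x^k=(\lambda-1)\Gamma(\lambda)^{-1}\bb_j\sum_k\lambda^{-k}f^k .
\]
As $\lambda\downarrow1$, the left side stays bounded. The right side is unbounded by \eqref{slow} and \eqref{div}, a contradiction.

Hence $G_j(\lambda)=\lambda^{-\tau_j}(\bb_j^\top,0)$ for an integer $\tau_j$, and $\tau_j\ge0$ because $G$ is finite at infinity. This gives $y_j^k=x_j^{k-\tau_j}$ for all solutions of \eqref{lin} with $z^0=0$. In a reduced scheme every state is reached by such a solution. So the identity holds for $k\ge\tau_j$ from any initial state, which proves (i). Item (ii) follows from $G_{ve}(1)=\Pi$. By (i) and \eqref{mass},
\begin{equation}\label{tau}
\one^\top G_{ve}'(1)\bb_j=\tau_j .
\end{equation}
Thus the derivative of $\one^\top G_{ve}\Lambda$ vanishes at $1$, which is (iii).
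\end{proof}

\begin{remark}\label{rem:rigid}
We record two consequences.
\begin{itemize}
\item[(i)] To avoid start-up terms, let $z^0=0$ and $E_j0=0$. Put $u_j^k=E_jx_j^k-E_jx_j^{k-1}$. By Theorem~\ref{thm:rigid}, the iteration takes the form
\[
(\Gamma*x)_i^k-(\Phi*u)_i^k\in A_ix_i^k\qquad(i\le n).
\]
This is an ordinary resolvent splitting, corrected by filtered momentum terms. By (iii), the sum of the $n$ corrections is a filter of $\nabla u$. Algorithm \eqref{MBG} is the case $\Gamma=-\gamma^{-1}(1-\lambda^{-1})$, $\Phi=1-\lambda^{-1}$.
\item[(ii)] Let $C=0$, and assume that $A$ and $A+B$ are maximally monotone but that $B$ is only Lipschitz. Then \eqref{SFRBS} still converges for small steps \cite[Corollary 5.1]{Morin}. In contrast, \eqref{SRFBS} can be unbounded for any $\gamma>0$ and an arbitrarily small Lipschitz constant. To see this, write $B=-\epsilon\Id-E_1$ and $A=A_1-B$, where $A_1$ is maximally monotone and $E_1$ is $\epsilon$-Lipschitz. Then \eqref{SRFBS} is a frugal scheme with $\gamma_1^{-1}=\gamma^{-1}+\epsilon$, nilpotent $T$, $G_{ve}=1$, $G_{ye}=0$, and
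\[
\Gamma=-\gamma^{-1}(1-\lambda^{-1})-\epsilon(1-\lambda^{-1})^2,\qquad G_{yx}=2\lambda^{-1}-\lambda^{-2}.
\]
It satisfies the conclusions of Lemmas~\ref{lem:eq} and~\ref{lem:slow}, so the proof above produces an unbounded run. No linear $B$ can show this, since \eqref{SFRBS} and \eqref{SRFBS} then coincide.
\end{itemize}
\end{remark}

\subsection{Nonlinear proximal algorithms with momentum}
In this subsection, we show that for one operator the conditions of Theorem~\ref{thm:rigid}, together with two stability conditions, are also sufficient. The use of a positive real part to obtain an energy inequality is classical for multistep methods \cite{Dahlquist}.

\begin{theorem}\label{thm:class}
Let $n=r=1$ and $B=C=0$. A reduced frugal scheme is convergent for some $L\in(0,1)$ if and only if
\begin{itemize}
\item[\rm(i)] the eigenvalues of $T$ lie in the open unit disc;
\item[\rm(ii)] $G_{ye}=0$ and $G_{yx}=\lambda^{-\tau}$ for some $\tau\in\NN$;
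\item[\rm(iii)] $h:=1-\lambda^{-\tau}G_{ve}$ equals $(1-\lambda^{-1})^2\tilde h$, with $\tilde h$ finite at $1$;
\item[\rm(iv)] $g:=-\Gamma$ satisfies $g(1)=0$ and $\re g(\lambda)\ge c|\lambda-1|^2$ on $|\lambda|=1$, for some $c>0$.
\end{itemize}
In this case it is convergent whenever $L\max_{|\lambda|=1}|\tilde h(\lambda)|<\gamma_1c$.
\end{theorem}

\begin{proof}
We omit the operator index.

\emph{Necessity.} As in the proof of Lemma~\ref{lem:eq}, $z^k=T^kz^0$ is a run. Hence $T^k(T-I)\to0$. By that lemma $1$ is not an eigenvalue of $T$, so (i) holds. Theorem~\ref{thm:rigid} gives (ii) and (iii), and \eqref{dc} gives $g(1)=0$. If $\re g(\zeta)\le0$ at a point $\zeta\ne1$ of the unit circle, then $x^k=\zeta^k$ is a divergent run for $A=-g(\zeta)\Id$ and $E=0$. So the even analytic function $\re g(\exp(\ii\omega))$ is positive for $0<|\omega|\le\pi$. If (iv) fails, this function is $O(\omega^4)$, and we construct a periodic run.

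We have $h(\infty)=1$, because for $\tau=0$ the kernel call follows the resolvent call. Let $\zeta=\exp(2\pi\ii/N)$. There is $h_0>0$ such that, for all large $N$, $|h(\zeta^l)|\ge h_0$ for at least $3N/4$ indices $l\in\{1,\dots,N\}$. Fix $\sigma>0$ with $\sigma|g|\le1/2$ on the unit circle, and put $\epsilon=\delta N^{-3/2}$. In $\CC\times\CC^N$, define
\begin{gather*}
x^k=\big(\zeta^k,\,(-\sigma\epsilon h(\zeta^l)\zeta^{lk})_l\big),\qquad Ex^k=\big(0,\,(\epsilon\zeta^{lk})_l\big),\\
a^k=\big(-g(\zeta)\zeta^k,\,(-\epsilon h(\zeta^l)(1-\sigma g(\zeta^l))\zeta^{lk})_l\big).
\end{gather*}
With $y^k=x^{k-\tau}$, $e^k=Ey^k$ and $v^k=a^k+Ex^k$, indices being taken modulo $N$, each coordinate is a mode. Let $m=k-k'\not\equiv0\pmod N$. Then $\sum_l|\zeta^{lm}-1|^2=2N$ and $|\zeta^m-1|\ge4/N$. Hence $\|Ex^k-Ex^{k'}\|=\sqrt2\,\delta/N\le\delta\|x^k-x^{k'}\|$. The indices with $|h(\zeta^l)|\ge h_0$ contribute at least $N$ to the last sum, so
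\[
\langle a^k-a^{k'},x^k-x^{k'}\rangle\ge-4\re g(\zeta)+\tfrac12\sigma\delta^2h_0^2N^{-2}>0
\]
for large $N$. In the same way $\langle a^k,x^k\rangle>0$. By Lemma~\ref{lem:ext}, these values extend to admissible data with $0\in A0$. The resulting run is periodic and not constant, a contradiction.

\emph{Sufficiency.} Let $\chi:=\delta\max_{|\lambda|=1}|\tilde h|<c$. Fix $x^*\in\zer A$, and put $p^k=x^k-x^*$ and $\varepsilon^k=Ex^k-Ex^*$ for $k\ge0$. The answers $(x^*,Ex^*)$ give a constant solution of \eqref{lin} with $(v,y)=(Ex^*,x^*)$. We subtract it and use $y^k=x^{k-\tau}$ for $k\ge\tau$. This gives
\begin{equation}\label{conv}
a^k=-(g*p)^k-\nabla w^k+t^k,\qquad w=\tilde h*\nabla\varepsilon,
\end{equation}
where $t^k$ decays geometrically by (i). Let $\Sigma_K=\|p^K\|^2+\sum_{k\le K}\|\nabla p^k\|^2$. By (iv), $g-2c(1-\lambda^{-1})$ has nonnegative real part on the unit circle. Parseval's identity, applied to $p$ and $\nabla\varepsilon$ truncated after $K$, gives
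\[
\sum_{k\le K}\langle(g*p)^k,p^k\rangle\ge2c\sum_{k\le K}\langle\nabla p^k,p^k\rangle=c\,\Sigma_K,\qquad \sum_{k\le K}\|w^k\|^2\le\chi^2\Sigma_K .
\]
Summation by parts gives
\begin{equation}\label{parts}
\sum_{k\le K}\langle\nabla w^k,p^k\rangle=\langle w^K,p^K\rangle-\sum_{k<K}\langle w^k,\nabla p^{k+1}\rangle ,
\end{equation}
and the right side has modulus at most $\chi\Sigma_K$. Consequently,
\[
\sum_{k\le K}\langle a^k,p^k\rangle+(c-\chi)\Sigma_K\le\Big(\sum_k\|t^k\|\Big)\max_{k\le K}\|p^k\| .
\]
Each $\langle a^k,p^k\rangle$ is nonnegative. So $p^k$ is bounded, $\nabla p$ and $w$ are square summable, and $\sum_k\langle a^k,p^k\rangle$ converges.

Write $g=(1-\lambda^{-1})\big(\kappa+(1-\lambda^{-1})\tilde g\big)$, where $\kappa=g'(1)$. By the minimum principle, $g(\lambda)\ge2c(1-\lambda^{-1})$ for real $\lambda>1$, so $\kappa\ge2c$. Now \eqref{conv} reads $a=-\kappa\nabla p-\nabla\tilde w+t$, where $\tilde w=w+\tilde g*\nabla p$ is square summable. Hence $a^k\to0$, and all weak cluster points of $\{x^k\}$ are zeros of $A$. Pairing the same identity with $p^k$, summing, and using \eqref{parts} for $\tilde w$ shows that $\Sigma_K$ converges. Thus $\|x^k-x^*\|$ converges, and Lemma~\ref{lem:opial} applies. Finally, $(x^k,e^k)$ is bounded and its increments tend to zero. By (i), the same is true of $z^k$.
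\end{proof}

\begin{remark}
For \eqref{MBG} with $C=0$, we have $\tilde h=1$ and $c=1/(2\gamma)$. Theorem~\ref{thm:class} then recovers the condition $L<1/2$ of \cite{Morin}.
\end{remark}

\subsection{Nonlinear Davis--Yin splitting algorithm with momentum}
In this subsection, we construct a convergent scheme for the full problem \eqref{problem}. Theorem~\ref{thm:rigid}(iii) says that each momentum term has to be cancelled. In \eqref{MBG} this happens one iteration later. If an ordinary resolvent is available, the cancellation can take place inside it during the same iteration, which saves one vector. We apply this to Davis--Yin splitting \cite{DY} in the reduced product space of \cite{Campoy}. Related reflected Douglas--Rachford methods appear in \cite{RyuVu,Rieger}.

If $r<n$, put $m=n-1$ and $A_0=A_n$. If $r=n$, put $m=n$ and $A_0=0$. Choose any $\gamma_i>0$ for $r<i\le m$, and let $\gamma_0^{-1}=\sum_{i=1}^m\gamma_i^{-1}$. Let $B_1=B$ and $B_i=0$ for $i>1$, and set $\ell=L+\gamma_1\mu$.

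\begin{algorithm}[Nonlinear Davis--Yin algorithm with momentum]\label{alg}
Choose $\theta,\eta>0$ and $w^0,s^0\in\HH^m$, with $s_i^0=0$ for $i>r$. For $k=0,1,\dots$ and $i=1,\dots,m$, compute
\begin{align*}
x_i^k&=(M_i+A_i)^{-1}\big(\gamma_i^{-1}(w_i^k+s_i^k)\big),\\
u_i^k&=(\gamma_iM_i-\Id-\gamma_iB_i)x_i^k-s_i^k,\\
p^k&=J_{\gamma_0A_0}\Big(\gamma_0\sum_{l=1}^m\gamma_l^{-1}(2x_l^k-w_l^k+u_l^k)-\gamma_0Cx_1^k\Big),\\
w_i^{k+1}&=w_i^k+\theta(p^k-x_i^k),\qquad s_i^{k+1}=s_i^k+\eta u_i^k .
\end{align*}
\end{algorithm}

For $i>r$ we have $s_i^k=u_i^k=0$ throughout. Hence Algorithm~\ref{alg} is a frugal scheme with lifting $m+r$.

Equip $\HH^m$ with the inner product $\sum_i\gamma_i^{-1}\langle x_i,x_i'\rangle$, and identify $p\in\HH$ with $(p,\dots,p)$. Define
\[
\mathbf Ax=\prod_{i=1}^m\gamma_i(A_i+B_i)x_i,\qquad \mathbf Cx=(\gamma_1Cx_1,0,\dots,0).
\]
Let $\mathbf A_0p=\{b\in\HH^m:\sum_i\gamma_i^{-1}b_i\in A_0p\}$ on the diagonal, and let $\mathbf A_0$ be empty elsewhere. The operator $\mathbf A$ is maximally monotone, and $\mathbf C$ is $(\gamma_1\beta)^{-1}$-cocoercive. The monotone operator $\mathbf A_0$ has the everywhere defined resolvent $b\mapsto J_{\gamma_0A_0}(\gamma_0\sum_i\gamma_i^{-1}b_i)$, so it is maximal. The zeros of $\mathbf A+\mathbf A_0+\mathbf C$ are the solutions of \eqref{problem}. Therefore
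\[
\Omega=\{x^*+a^*:\ a^*\in\mathbf Ax^*,\ -a^*-\mathbf Cx^*\in\mathbf A_0x^*\}\ne\emptyset .
\]
With $\rho^k=x^k-p^k$, Algorithm~\ref{alg} gives $w^{k+1}=w^k-\theta\rho^k$ and
\begin{equation}\label{incl}
a^k:=w^k-u^k-x^k\in\mathbf Ax^k,\qquad \rho^k-a^k-\mathbf Cx^k\in\mathbf A_0p^k .
\end{equation}

\begin{lemma}\label{lem:lyap}
Suppose that Assumption~\ref{ass} holds, $\ell<1$, and $1-\ell^2\le\eta<2(1-\ell)$. For $w^*\in\Omega$, put
\[
q=\frac\eta{1-\ell}-1\in(0,1),\qquad \sigma=\frac{\theta\ell}{2-\eta-2\ell},\qquad \Psi_k=\|w^k-w^*\|^2+\frac{\theta\|u^k\|^2}{\sigma(1-q)} .
\]
Then, for all $k\in\NN$,
\begin{gather}
\|u^{k+1}\|^2\le q\|u^k\|^2+(1-q)\sigma^2\|\rho^k\|^2,\label{urec}\\
\Psi_{k+1}\le\Psi_k-\theta\Big(2-\frac{\gamma_1\beta}2-\theta-2\sigma\Big)\|\rho^k\|^2 .\label{descent}
\end{gather}
\end{lemma}

\begin{proof}
Put $b=u^{k+1}-(1-\eta)u^k$ and $t=\theta\rho^k-\eta u^k$. The vector $u^k+s^k$ is an $\ell$-Lipschitz function of $x^k$, and $b$ is its increment. By \eqref{incl}, $x^k=J_{\mathbf A}(w^k-u^k)$. Hence
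\[
\|b\|\le\ell\|x^{k+1}-x^k\|\le\ell\|\theta\rho^k+u^{k+1}-u^k\|=\ell\|b+t\| .
\]
Squaring and completing the square gives $\|b-\frac{\ell^2}{1-\ell^2}t\|\le\frac\ell{1-\ell^2}\|t\|$. Since
\[
u^{k+1}=\Big(1-\frac\eta{1-\ell^2}\Big)u^k+\frac{\theta\ell^2}{1-\ell^2}\rho^k+\Big(b-\frac{\ell^2}{1-\ell^2}t\Big)
\]
and $\eta\ge1-\ell^2$, we obtain
\[
\|u^{k+1}\|\le q\|u^k\|+\frac{\theta\ell}{1-\ell}\|\rho^k\|=q\|u^k\|+(1-q)\sigma\|\rho^k\| .
\]
Convexity of the square yields \eqref{urec}.

Write $w^*=x^*+a^*$ as in the definition of $\Omega$. By \eqref{incl}, monotonicity and Lemma~\ref{lem:coco},
\begin{align*}
0&\le\langle a^k-a^*,x^k-x^*\rangle+\langle\rho^k-(a^k-a^*)-(\mathbf Cx^k-\mathbf Cx^*),p^k-x^*\rangle\\
&\le\langle\rho^k,a^k+p^k-w^*\rangle+\frac{\gamma_1\beta}4\|\rho^k\|^2 .
\end{align*}
Since $a^k+p^k=w^k-u^k-\rho^k$, it follows that
\[
\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\theta\Big(2-\frac{\gamma_1\beta}2-\theta\Big)\|\rho^k\|^2+2\theta\|u^k\|\|\rho^k\| .
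\]
Use $2\|u^k\|\|\rho^k\|\le\sigma^{-1}\|u^k\|^2+\sigma\|\rho^k\|^2$, and add \eqref{urec} multiplied by $\theta/(\sigma(1-q))$. This gives \eqref{descent}.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass} holds, $\ell=L+\gamma_1\mu<1$, and
\begin{equation}\label{steps}
1-\ell^2\le\eta<2(1-\ell),\qquad 0<\frac{\theta(2-\eta)}{2-\eta-2\ell}<2-\frac{\gamma_1\beta}2 .
\end{equation}
Then Algorithm~\ref{alg} is convergent, and all $x_i^k$ converge weakly to the same solution of \eqref{problem}. Parameters satisfying \eqref{steps} exist whenever $\ell<1$ and $\gamma_1\beta<4$.
\end{theorem}

\begin{proof}
By \eqref{steps}, the bracket in \eqref{descent} is positive. Hence $\Psi_k$ converges and $\rho^k\to0$. By \eqref{urec}, $u^k\to0$. So $\|w^k-w^*\|$ converges for every $w^*\in\Omega$. The sequences $w^k$, $x^k$ and $s^k$ are bounded, and the increments of $w^k$ and $s^k$ tend to zero.

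We identify the limit by a primal--dual argument, as is done for Douglas--Rachford splitting \cite{Svaiter,BC}. The operator
\[
(p,a)\mapsto\big((\mathbf A_0+\mathbf C)p+a\big)\times(\mathbf A^{-1}a-p)
\]
is maximally monotone. By \eqref{incl}, its value at $(p^k,a^k)$ contains $(\rho^k+\mathbf Cp^k-\mathbf Cx^k,\rho^k)$, which tends to zero. Let $(\bar w,\bar x)$ be a weak cluster point of $(w^k,x^k)$. By Lemma~\ref{lem:ext}, $(\bar x,\bar w-\bar x)$ is a zero of this operator. Thus $\bar w\in\Omega$, and $\bar x=J_{\mathbf A}\bar w$ is a solution. By Lemma~\ref{lem:opial}, $w^k\rightharpoonup\bar w$. So $J_{\mathbf A}\bar w$ is the only weak cluster point of $\{x^k\}$. For the last assertion, take $\eta=1-\ell^2$ and $\theta$ small.
\end{proof}

\begin{remark}
We list three special cases of Algorithm~\ref{alg}.
\begin{itemize}
\item[(i)] For $n=2$, $r=1$, $M_1=\gamma_1^{-1}\Id$, $B=0$ and $s^0=0$, it is Davis--Yin splitting.
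\item[(ii)] For $n=r=1$ and $\theta=\eta=1$, it is the nonlinear semi-forward-reflected-backward algorithm of \cite{Qin} with a constant kernel. For these parameters, the condition $2\ell+\gamma_1\beta/2<1$ of \cite{Qin} is less restrictive than \eqref{steps}. It forces $\ell<1/2$, whereas other choices of $\theta$ and $\eta$ reach every $\ell<1$.
\item[(iii)] If $M_j$ is $\alpha$-strongly monotone and $K$-Lipschitz, then $\gamma_jM_j-\Id$ is $\sqrt{1-\alpha^2/K^2}$-Lipschitz for $\gamma_j=\alpha/K^2$. So for $B=C=0$, all strongly monotone Lipschitz kernels are covered.
\end{itemize}
\end{remark}

\subsection{Minimal lifting}
In this subsection, we show that no convergent frugal scheme stores fewer vectors than Algorithm~\ref{alg}.

\begin{theorem}\label{thm:lifting}
Let $1\le r\le n$ and $L\in(0,1)$. Every convergent frugal scheme has lifting
\[
d\ge\begin{cases}n-1+r,&r<n,\\ 2n,&r=n,\end{cases}
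\]
even if convergence is required only for $B=C=0$. The bound $d\ge n-1+r$ remains true if convergence is required only for $\dim\HH\le4$. If $L+\gamma_1\mu<1$ and $\gamma_1\beta<4$, then Algorithm~\ref{alg} attains the displayed bound.
\end{theorem}

\begin{proof}
Attainment follows from Theorem~\ref{thm:conv}. For the lower bounds, set $B=C=0$ and assume that the scheme is reduced. By Lemma~\ref{lem:eq}, $d=n-1+d_0$, where $d_0$ is the size of $T_0$. With $R=(I-T_0)^{-1}$, we have
\[
V_0RU_0=F(1)-D,\qquad V_0R^2U_0=-F'(1).
\]
Denote the rows of $V_0$ by $V_{v_i},V_{y_j}$ and the columns of $U_0$ by $U_{x_i},U_{e_j}$. Let $\mathcal P$ be the set of $j\le r$ for which $M_j$ is called after $(M_j+A_j)^{-1}$. Let $\mathcal Q$ consist of the other $j\le r$. Define row vectors $f_j$ and column vectors $b_j$ of length $d_0$ by
\[
(f_j,b_j)=(V_{v_j},\,RU_{e_j})\quad(j\in\mathcal P),\qquad (f_j,b_j)=(V_{y_j}R,\,U_{x_j})\quad(j\in\mathcal Q).
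\]
By Lemma~\ref{lem:linear},
\[
f_jb_l=\begin{cases}I_{jl}-D_{v_je_l},&j,l\in\mathcal P,\\ I_{jl}-D_{y_jx_l},&j,l\in\mathcal Q,\\ 0,&j\in\mathcal Q,\ l\in\mathcal P.\end{cases}
\]
If $j,l\in\mathcal P$ and $D_{v_je_l}\ne0$, then kernel $l$ is called before resolvent $j$. Hence resolvent $l$ is called strictly before resolvent $j$. Likewise, if $j,l\in\mathcal Q$ and $D_{y_jx_l}\ne0$, then kernel $l$ is called strictly before kernel $j$. After reordering, both diagonal blocks are therefore triangular with unit diagonal. The $r\times r$ matrix $(f_jb_l)$ is nonsingular, so the $b_l$ are linearly independent and $d_0\ge r$. Up to here only spaces of dimension at most four have been used.

Now let $r=n$, and suppose that $d_0=n$. We use Theorem~\ref{thm:rigid}. Let $\mathcal P_0=\{j:\tau_j=0\}$. For such $j$ we have $D_{y_jx_j}=1$, so $\mathcal P_0\subset\mathcal P$. Let $X$ be the span of all vectors $T_0^kU_{e_l}$. It is invariant under $T_0$, so $RX=X$. It contains the independent vectors $RU_{e_l}$, $l\in\mathcal P_0$. Since $G_{ye}=0$, every row $V_{y_j}$ vanishes on $X$. Those with $j\notin\mathcal P_0$ are independent, because $V_{y_j}RU_{x_l}=I_{jl}$ for these $j$. Hence $\dim X\le|\mathcal P_0|$, and the vectors $RU_{e_l}$, $l\in\mathcal P_0$, form a basis of $X$.

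Put $f=\sum_iV_{v_i}$. By \eqref{tau}, $fR(RU_{e_l})=-\tau_l=0$ for $l\in\mathcal P_0$. So $f$ vanishes on $RX=X$, and $\one^\top G_{ve}(\lambda)$ is constant. By \eqref{dc} and \eqref{tau},
\[
\sum_iD_{v_ie_l}=1\quad\text{and}\quad\tau_l=0\qquad\text{for all }l\le n .
\]
In particular, every resolvent call is followed by its kernel call. The last call is therefore a kernel call, say to $M_l$. But then $D_{v_ie_l}=0$ for all $i$, a contradiction. Hence $d_0\ge n+1$ and $d\ge2n$.
\end{proof}

\begin{remark}\label{rem:encoding}
The additional $r$ vectors are needed only for convergence. Let $r<n$, and freeze $s^k=0$ in Algorithm~\ref{alg}. The resulting scheme has lifting $n-1$. By \eqref{incl}, its fixed points give solutions of \eqref{problem}, and every solution arises from a fixed point. By Theorem~\ref{thm:lifting}, it is not convergent for any $\theta$ and any $L>0$.
\end{remark}

\section{Conclusions}
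We studied frugal schemes with fixed coefficients that converge in every Hilbert space for all kernels in the class of \cite{Morin,Qin}. For these schemes the momentum correction is forced: a kernel must be evaluated at an output of its own resolvent, and its perturbation acts only through differences of consecutive values. For one operator, this led to a characterization of convergence under small perturbations. Relative to the bound $n-1$ for ordinary resolvents, each warped resolvent costs exactly one stored vector, and one more is needed when all resolvents are warped.

The proofs of Theorem~\ref{thm:rigid}(i) and of the last unit in the bound $2n$ use an infinite-dimensional space. We do not know whether these statements survive if convergence is required only in finite dimensions. The minimal lifting for smaller classes of kernels, such as gradients of convex functions, is also not determined here.

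\end{document}
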